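\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{How Much Human Data Does an LLM Replace?\\ An Addition Law for Equivalent Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large language model (LLM) has equivalent sample size $N$ if it predicts as well as a model trained on $N$ human observations. We ask what such an LLM is guaranteed to be worth together with $m$ real observations. For binary outcomes and every log-concave population of tasks with a polynomially decaying error curve, the answer is $N+\Theta(m)$ observations when $m\le N$, and $m+\Theta(Nk_N/k_m)$ when $m\ge N$. Here $k_n$ is $n$ times the excess error at sample size $n$, and the constants do not depend on the dimension or the covariate distribution. The law rests on an inverse-square bound, valid for every LLM, on how fast its contribution can fade as data accumulate. We also show, without log-concavity, that unless the error curve decays at the parametric rate, no equivalent sample size guarantees a lasting saving of even one observation.
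\end{abstract}

\section{Introduction}

Researchers who use LLMs as stand-ins for human subjects want to know how much data collection they can skip. Gao, Han and Liang (2026), henceforth GHL, propose an answer. They train a comparator on human samples of growing size and record the size at which it first predicts as well as the LLM. Their lower confidence bounds for this \emph{equivalent sample size} (ESS) range from one observation for smoking to about 600 for homeownership. They read the ESS as the quantity of human data for which the LLM substitutes.

Matching the accuracy of 600 observations is weaker than replacing them, because real observations can be added to other real observations. An analyst who needs the accuracy of 5,000 respondents wants to know whether 4,400 respondents and the LLM will do. The definition of the ESS does not say.

This paper determines what the ESS guarantees. Write $N\oplus m$ for the sample size whose accuracy the analyst is sure to attain with $m$ real observations and an LLM worth $N$. Let $b_n$ be the excess error of the best comparator at sample size $n$. Then $k_n\equiv nb_n$ measures the number of parameters that $n$ observations can resolve. Our main result is
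\begin{equation}\label{eq:law}
N\oplus m=\begin{cases} N+\Theta(m), & m\le N,\\[2pt] m+\Theta\big(N\,k_N/k_m\big), & m\ge N.\end{cases}
\end{equation}
Two points on the error curve therefore convert an ESS into a number of observations saved, up to constants. In a parametric model the saving remains of order $N$. If $b_n\asymp n^{-\beta}$ with $\beta<1$, the saving is of order $N(N/m)^{1-\beta}$ and eventually falls below one observation.

Section \ref{sec:frame} sets out the framework. We consider binary outcomes and squared loss, and we average errors over a population of tasks, so that there is a best comparator. The LLM may depend on the task in an arbitrary way.

Section \ref{sec:results} states \eqref{eq:law} and the two bounds behind its second line. The first says that no LLM's contribution to accuracy can fade much faster than $1/m^2$. The second constructs, for every population of tasks, an accurate LLM whose contribution fades at least that fast on average.

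Section \ref{sec:theory} derives the law using two further results. A regularity inequality turns statements about ranges of sample sizes into statements about each sample size. A comparison with linear rules, based on the recent solution of Bourgain's slicing problem, handles $m\le N$. Section \ref{sec:apps} works out examples, and Section \ref{sec:ext} shows what survives without log-concavity.

\subsection{Related Literature}

\paragraph{Measuring Knowledge in Observations.} The closest work is GHL, who define the ESS and develop inference for it. They compare the LLM with data, and we study the two together. Huang, Wu and Wang (2025) define a related size through the coverage of confidence intervals. The equivalent number of observations of Erev, Roth, Slonim and Barron (2007) is built on pooling a forecast with a sample mean. There, additivity is the familiar addition of precisions. Effective sample sizes of priors (Morita, Thall and M\"uller, 2008) also add in conjugate models, and Neuenschwander et al.\ (2020) make a form of additivity their criterion. That work concerns a known prior in a parametric model. In our setting only the accuracy of the side information is known, and the dimension may be infinite. The saving $N\oplus m-m$ is a deficiency in the sense of Hodges and Lehmann (1970).

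\paragraph{Combining Pretraining with Data.} Hernandez et al.\ (2021) measure empirically how much fine-tuning data pretraining replaces. Jain, Montanari and Sasoglu (2024) derive scaling laws for weighted training on real and surrogate data. Prediction-powered inference (Angelopoulos et al., 2023) uses a fixed predictor to reduce the variance of parameter estimates. These papers analyze particular ways of combining the two sources. Our bounds concern the best possible way, and we know of no earlier version of \eqref{eq:law}.

\paragraph{Information Inequalities.} The proofs borrow several ideas. The LLM of Theorem \ref{thm:ceiling} has the logit form familiar from rate-distortion theory and rational inattention (Mat\v{e}jka and McKay, 2015). The conditional information that we bound for it appears in Steinberg (2009), and comparing population and empirical Gibbs measures is a device of Catoni (2007). Lemma \ref{lem:wn} is a form of a known contraction under Gaussian noise (Chen et al., 2022; Klartag and Ordentlich, 2025). Lemma \ref{lem:comp}(a) uses the $\chi^2$ criterion of Makur and Polyanskiy (2018). The two-observation calculation in Appendix \ref{app:reg} is in the spirit of Boudou et al.\ (2006). The entropic use of slicing follows Bobkov and Madiman (2011), and an isotropic, Gaussian-noise analogue of Proposition \ref{prop:linear}(a) follows from Guan (2024).

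\section{Framework}\label{sec:frame}

Section \ref{sec:setup} describes tasks and the error curve. Section \ref{sec:llm} adds the LLM, and Section \ref{sec:measure} defines $N\oplus m$.

\subsection{Setup}\label{sec:setup}

Covariates take values in a countable set $\X$, such as the set of persona descriptions, and have a fixed distribution $\nu$ with full support. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Fix $\kappa\in(0,1/2)$. A \emph{task} is a function $\mu:\X\to[\kappa,1-\kappa]$. It is drawn from a distribution $\pi$ that is not a point mass, which can be read as a population of survey questions or as the analyst's prior. Given $\mu$, the observations $Z_i=(X_i,Y_i)$ are i.i.d., with $X_i\sim\nu$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(\mu(X_i))$. Let $D_n\equiv(Z_1,\dots,Z_n)$.

Under squared loss, the error of a prediction rule $f$ exceeds the irreducible error by $\|f-\mu\|^2$. We average this excess over tasks. GHL work with a single task, but then the best use of data is degenerate, since the rule that always outputs the true $\mu$ needs none. On average, the best comparator is $\hat\mu_n\equiv\E[\mu\mid D_n]$, with \emph{error curve}
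\[
b_n\equiv\E\|\hat\mu_n-\mu\|^2,\qquad k_n\equiv nb_n.
\]
Every $x$ is sampled infinitely often, so $b_n\to0$. The posterior is never a point mass, so one more observation moves its mean with positive probability, and $b_n$ is strictly decreasing. We extend $b$ to real arguments by linear interpolation.

\subsection{LLM-Based Prediction with Human Data}\label{sec:llm}

A \emph{signal} is a random element $S$ of a standard Borel space that is independent of the observations given $\mu$. The error attainable from $S$ and $m$ observations, and the \emph{gain} due to $S$, are
\[
b_m(S)\equiv\E\big\|\E[\mu\mid S,D_m]-\mu\big\|^2,\qquad
G_m(S)\equiv b_m-b_m(S)=\E\big\|\E[\mu\mid S,D_m]-\hat\mu_m\big\|^2 .
\]
An \emph{LLM} is any signal $f$ with values in $[0,1]^{\X}$. Conditional independence says that the analyst's sample has not leaked into pretraining. The LLM is \emph{worth $N$} if $\E\|f-\mu\|^2\le b_N$. Up to rounding, this says that its ESS against the best comparator is at least $N$.

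\subsection{Proposed Measure}\label{sec:measure}

\begin{definition}
For integers $N,m\ge1$, the \emph{guaranteed combined sample size} $N\oplus m$ is the real number satisfying
\[
b_{N\oplus m}=\sup\{b_m(f): f\text{ is an LLM worth }N\}.
\]
\end{definition}

The analyst can ignore either source, and one LLM worth $N$ is the comparator trained on $N$ further observations. Hence
\begin{equation}\label{eq:trivial}
\max(N,m)\le N\oplus m\le N+m .
\end{equation}
At the right endpoint the LLM substitutes fully for data. At the left endpoint the weaker source is wasted.

The quantity $b_m(f)$ presumes knowledge of the joint law of $f$ and $\mu$. The guarantee does not require this knowledge.

\begin{proposition}[One Rule for All LLMs]\label{prop:robust}
For each $N$, $m$ and $\varepsilon>0$, there is a single map from $(f,D_m)$ to prediction rules whose excess error is at most $b_{N\oplus m}+\varepsilon$ for every LLM worth $N$.
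\end{proposition}

\section{The Addition Law: Results}\label{sec:results}

We use two assumptions.

\begin{assumption}[Log-Concavity]\label{as:lc}
Every finite-dimensional marginal of $\pi$ is a log-concave measure, possibly supported on an affine subspace.
\end{assumption}

\begin{example}
The task is a linear probability model in any number of features. The coefficients have a uniform, Gaussian (ridge) or Laplace (lasso) distribution, restricted to keep $\mu$ in $[\kappa,1-\kappa]$.
\end{example}

\begin{example}
The set $\X$ is finite, and $\pi$ is uniform on the tasks satisfying convex restrictions such as monotonicity, concavity or smoothness.
\end{example}

\begin{assumption}[Polynomial Decay]\label{as:decay}
There are integers $L\ge2$ and $n_0\ge1$ such that $b_{Ln}\le b_n/2$ for all integers $n\ge n_0$.
\end{assumption}

\begin{theorem}[Addition Law]\label{thm:main}
Suppose Assumptions \ref{as:lc} and \ref{as:decay} hold. There are $c,C>0$, depending only on $\kappa$ and $L$, such that for every $N\ge Ln_0$:
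\begin{enumerate}
\item[(a)] If $1\le m\le N$, then $N+cm\le N\oplus m\le N+m$.
\item[(b)] If $m\ge N$, then
\[
m+cN\frac{k_N}{k_m}\ \le\ N\oplus m\ \le\ m+CN\frac{k_N}{k_m}.
\]
\end{enumerate}
\end{theorem}

To interpret part (b), note that an analyst with $m$ observations is estimating about $k_m$ parameters. Another $N$ real observations are informative about all of them. An LLM can match their accuracy while being informative about only $k_N$ parameters. The theorem says that this ratio is the correct discount in the worst case.

Part (b) rests on the next two theorems, neither of which needs Assumption \ref{as:decay}.

\begin{theorem}[Inverse-Square Floor]\label{thm:floor}
Suppose Assumption \ref{as:lc} holds. For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\kappa$ and $\varepsilon$, such that for every signal $S$ and all $1\le n\le m$,
\[
G_m(S)\ \ge\ c\Big(\frac nm\Big)^2\big(G_n(S)-\varepsilon^nb_n\big).
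\]
\end{theorem}

This applies to each LLM separately. Its gain at a pilot size $n$ bounds its gain at every larger size from below.

\begin{theorem}[Inverse-Square Ceiling]\label{thm:ceiling}
Let $A\equiv1/(2\kappa(1-\kappa))$. For every $\pi$ and every $n\ge1$, there is an LLM $f$ with $\E\|f-\mu\|^2\le2b_n$ such that
\[
\sum_{j\ge m}G_j(f)\le\frac{64A^2n^2b_n}{m}\qquad\text{for all }m\ge32An .
\]
\end{theorem}

\begin{remark}[Other Comparators]
Every comparator has excess error at least $b_n$, so an LLM worth $N$ matches all comparators at size $N$. Conversely, suppose a comparator has excess error at most $2^ib_n$. Under Assumption \ref{as:decay}, an LLM that matches it at size $N\ge L^in_0$ is worth $\lfloor N/L^i\rfloor$. Using any rate-optimal comparator thus changes $N$ by a constant factor.
\end{remark}

\section{The Addition Law: Theory}\label{sec:theory}

Section \ref{sec:two} states the two remaining ingredients, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. The ingredients themselves are proved in the appendices.

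\subsection{Regularity and Linear Rules}\label{sec:two}

Information inequalities control sums of gains over many sample sizes. The next result lets us pass to a single sample size.

\begin{proposition}[Regularity]\label{prop:reg}
Under Assumption \ref{as:lc}, there is $C=C(\kappa)$ such that $G_n(S)\le C(m/n)^CG_m(S)$ for every signal $S$ and all $1\le n\le m$.
\end{proposition}

Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $\mu$ on $L^2(\nu)$, with orthonormal eigenfunctions $\phi_j$. Put $T_n\equiv\sum_j\min(\tau_j,1/n)$.

\begin{proposition}[Linear Rules]\label{prop:linear}\
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:lc}, $cT_n\le b_n\le T_n$ for all $n\ge1$, where $c=c(\kappa)>0$.
\item[(b)] For every signal $S$ and all $m,n\ge1$ with $T_n\le b_0(S)/2$,
\[
b_m(S)\le b_0(S)\Big(1-\frac{m}{2(m+n)}\Big).
\]
\end{enumerate}
\end{proposition}

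Part (a) gives $k_n\asymp\sum_j\min(n\tau_j,1)$, which justifies reading $k_n$ as a number of parameters.

\subsection{Proof of the Addition Law}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Constants in this proof depend only on $\kappa$ and $L$.

\emph{Step 1: The slope of the error curve.} The decrement $\Delta_j\equiv b_j-b_{j+1}$ equals $G_j(S)$ when $S$ is one additional observation, so Proposition \ref{prop:reg} applies to it. Let $j\ge Ln_0$ and $n=\lfloor j/L\rfloor\ge j/(2L)$. Then $b_j\le b_n/2$, and
\[
b_j\le b_n-b_j=\sum_{i=n}^{j-1}\Delta_i\le Cj\Delta_j,\qquad
j\Delta_j\le C\sum_{i=j}^{2j-1}\Delta_i\le Cb_j .
\]
Also $b_j=\sum_{i\ge j}\Delta_i\le C\sum_{i\ge j}\Delta_{2i}\le Cb_{2j}$. With $M\equiv\max(N,m)$, the slope of $b$ is therefore of order $b_M/M$ throughout $[M,2M]$. By \eqref{eq:trivial}, $N\oplus m$ lies in this interval, so
\begin{equation}\label{eq:convert}
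N\oplus m-M\ \asymp\ \frac{M}{b_M}\,\big(b_M-b_{N\oplus m}\big).
\end{equation}

\emph{Step 2: Part (a).} Let $f$ be worth $N$, so that $b_0(f)\le b_N$. We claim that $b_m(f)\le b_N(1-cm/N)$. This is clear if $b_0(f)\le b_N/2$. Otherwise, Proposition \ref{prop:linear}(a) and Assumption \ref{as:decay} provide a constant $i$ such that $n=L^iN$ satisfies $T_n\le b_N/4\le b_0(f)/2$. Proposition \ref{prop:linear}(b) then gives the claim. Now \eqref{eq:convert} yields the lower bound, and \eqref{eq:trivial} yields the upper bound.

\emph{Step 3: Part (b).} Here $b_m-b_{N\oplus m}=\inf_fG_m(f)$, where $f$ ranges over LLMs worth $N$. By \eqref{eq:convert}, it suffices to prove
\begin{equation}\label{eq:invsq}
\inf_fG_m(f)\ \asymp\ (N/m)^2\,b_N .
\end{equation}
For the lower bound, let $n=\lfloor N/L\rfloor$. Every $f$ worth $N$ has $b_n(f)\le b_N\le b_n/2$, so $G_n(f)\ge b_n/2$. Theorem \ref{thm:floor} with $\varepsilon=1/4$ gives $G_m(f)\ge c(n/m)^2b_n\ge c'(N/m)^2b_N$.

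For the upper bound, take the LLM of Theorem \ref{thm:ceiling} with $n=LN$. It is worth $N$ because $2b_n\le b_N$. If $m\ge32An$, Proposition \ref{prop:reg} gives
\[
G_m(f)\le\frac Cm\sum_{j=m}^{2m-1}G_j(f)\le C'(N/m)^2b_N .
\]
If $N\le m<32An$, the same bound follows from $G_m(f)\le b_m\le b_N$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Parametric Models}

Suppose $\pi$ is log-concave and its support spans a $d$-dimensional affine space. For $n\ge1/\tau_d$ we have $T_n=d/n$. Hence $k_n\asymp d$, and Assumption \ref{as:decay} holds with $n_0=\lceil1/\tau_d\rceil$ and $L=L(\kappa)$. For $N\ge Ln_0$ and every $m$,
\[
N\oplus m=\max(N,m)+\Theta(\min(N,m)),
\]
with constants free of $d$. In such models, reading the ESS as a quantity of data is correct up to a constant factor.

\subsection{Flexible Models}

Suppose $\pi$ is log-concave and $\tau_j\asymp j^{-a}$ with $a>1$. One example has $\X=\mathbb N$, $\nu(x)\propto x^{-a}$, and values $\mu(x)$ that are independent and uniform on $[\kappa,1-\kappa]$ (compare Hutter, 2021). Then $b_n\asymp n^{-\beta}$ with $\beta=1-1/a$. For large $N$ and all $m\ge N$,
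\[
N\oplus m-m\ \asymp\ N\,(N/m)^{1-\beta}.
\]
The guaranteed saving falls to one observation when $m$ is of order $N^{1+a}$.

\subsection{A Gaussian Benchmark}

Our constants are far from sharp. To indicate magnitudes, consider an analogue that can be solved exactly. The task has independent $\mathcal N(0,\tau_j)$ coordinates, and $n$ observations reveal each coordinate with independent $\mathcal N(0,1/n)$ noise.

If an LLM leaves mean posterior variance $v_j\le\tau_j$ in coordinate $j$, linear pooling attains error $\sum_jv_j/(1+mv_j)$. This cannot be improved when the LLM is the posterior mean given independent Gaussian signals. By concavity, the worst case is $v_j=\min(\tau_j,w)$, with $w$ chosen so that $\sum_jv_j=b_N$. For $\tau_j=j^{-2}$, letting $N\to\infty$ with $m/N$ fixed and replacing sums by integrals gives
\[
\frac{N\oplus m}{m}\to\Big[1-\frac2\pi\Big(\arctan z-\frac z{1+z^2}\Big)\Big]^{-2},\qquad z=\frac4\pi\sqrt{\frac Nm}.
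\]
The guaranteed saving is about $0.86N$ at $m=N$, $0.48N$ at $m=10N$, and $0.17N$ at $m=100N$.

\section{Extension: Arbitrary Populations of Tasks}\label{sec:ext}

Theorem \ref{thm:ceiling} limits substitution for every $\pi$.

\begin{corollary}[Lasting Value Requires a Parametric Rate]
If $\liminf_{m\to\infty}(N\oplus m-m)>0$ for some $N$, then $b_m=O(1/m)$. Under Assumption \ref{as:lc}, such an $N$ exists if and only if the support of $\pi$ spans a finite-dimensional affine space.
\end{corollary}

\begin{proof}
Suppose $N\oplus j\ge j+s$ for all large $j$, where $0<s\le1$. Choose $n$ with $2b_n\le b_N$ and take $f$ from Theorem \ref{thm:ceiling}. Then $G_j(f)\ge s(b_j-b_{j+1})$ for all large $j$. Summing over $j\ge m$ gives $sb_m\le64A^2n^2b_n/m$ for large $m$.

Under Assumption \ref{as:lc}, it follows that $mT_m=\sum_j\min(m\tau_j,1)$ is bounded, so there are finitely many positive eigenvalues. The converse was shown in Section \ref{sec:apps}.
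\end{proof}

The floor, in contrast, can fail without log-concavity.

\begin{example}
Let $\nu(x)\propto x^{-a}$ on $\mathbb N$, and let the $\mu(x)$ be independent and uniform on $\{1/4,3/4\}$. The mean posterior variance of $\mu(x)$ given $D_m$ lies between $(1-\nu(x))^m/16$ and $e^{-cm\nu(x)}$. Hence $b_m\asymp m^{-\beta}$, as before. The LLM that reports $\mu(x)$ for $x\le CN^{1/a}$ and $1/2$ elsewhere is worth $N$ when $C$ is large. Its gain satisfies
\[
G_m(f)\le\sum_{x\le CN^{1/a}}\nu(x)e^{-cm\nu(x)}\le C'e^{-c'm/N}b_m ,
\]
which violates \eqref{eq:invsq}.
\end{example}

\section{Conclusions}

An equivalent sample size $N$ guarantees a saving of order $Nk_N/k_m$ to an analyst who collects $m\ge N$ observations. The ESS is therefore best reported together with the shape of the error curve. A particular LLM may save more, but its accuracy alone cannot establish this.

The results hold on average over tasks, for squared loss and binary outcomes whose probabilities are bounded away from zero and one. We have not treated misclassification loss or continuous outcomes, and the best constants remain open.

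\appendix

\section{Preliminaries}\label{app:prelim}

In the appendices, $c$ and $C$ depend only on $\kappa$ unless stated otherwise. We use the following published facts.

\begin{enumerate}
\item[(F1)] Affine images and weak limits of log-concave laws are log-concave. Call a law $P$ on a Euclidean space \emph{$t$-strongly log-concave} if it equals $e^{-t|x|^2/2}$ times a log-concave measure. Such a law satisfies
\[
\Var_P(h)\le\frac1t\E_P|\nabla h|^2,\qquad \KL(Q\,\|\,P)\le\frac1{2t}\E_Q\Big|\nabla\log\frac{dQ}{dP}\Big|^2 .
\]
Its convolution with $\mathcal N(0,vI)$ is $(1/t+v)^{-1}$-strongly log-concave (Brascamp and Lieb, 1976; Bakry and \'Emery, 1985; see Saumard and Wellner, 2014).
\item[(F2)] Let $\xi$ be a bounded random vector and $W_t=t\xi+B_t$, with $B$ an independent standard Brownian motion. Then $I(\xi;W_t)$ has the continuous derivative $\frac12\E|\xi-\E[\xi\mid W_t]|^2$ in $t$ (Guo, Shamai and Verd\'u, 2005).
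\item[(F3)] There is a universal $C_0$ such that every log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $C_0^d(\det\Sigma)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2025, building on Guan, 2024), in its standard equivalent form for log-concave densities.
\end{enumerate}

For a signal $S$, put $I_n\equiv I(S;D_n)$ and $g_n\equiv I_{n+1}-I_n=I(S;Z_{n+1}\mid D_n)$. We write $G_n$ for $G_n(S)$. By Taylor's theorem, the divergence between Bernoulli laws with means $u,u'\in[\kappa,1-\kappa]$ lies between $2(u-u')^2$ and $A(u-u')^2$. Since $X_{n+1}$ is independent of $(S,D_n)$,
\begin{equation}\label{eq:gG}
2G_n\le g_n\le AG_n\le Ab_n .
\end{equation}

\paragraph{Truncation.} Both $b_n$ and $I_n$ are integrals, against a finite power of $\nu$, of bounded functions that do not depend on $\nu$. They are therefore the limits of their values when $\nu$ is conditioned on finite sets $\X'\uparrow\X$.

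\begin{proof}[Proof of Proposition \ref{prop:robust}]
The space $[0,1]^\X$ is compact and metrizable, and $\|f-\mu\|^2$ is continuous in the product topology. Hence the joint laws $\gamma$ of $(\mu,f)$ with first marginal $\pi$ and $\int\|f-\mu\|^2d\gamma\le b_N$ form a convex, weakly compact set.

Consider rules $r(d,x,f)\in[0,1]$ that are continuous in $f$ for each dataset $d$ and covariate $x$. Their excess error is
\[
\sum_{d,x}\nu(x)\int\Pr(D_m=d\mid\mu)\,\big(r(d,x,f)-\mu(x)\big)^2\,d\gamma .
\]
This is convex in $r$, and affine and continuous in $\gamma$. By the minimax theorem of Fan (1953), the infimum over $r$ and the maximum over $\gamma$ commute. For fixed $\gamma$ the infimum is $b_m(f)$, because continuous functions are dense in $L^2$.
\end{proof}

\section{The Inverse-Square Ceiling}

The LLM below selects one of the comparator's possible fitted rules, favoring those with low true error. We show that it is accurate, and then that the analyst can nearly reproduce its distribution from her own data.

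\begin{proof}[Proof of Theorem \ref{thm:ceiling}]
Let $\rho$ be the unconditional law of $D_n$. For a dataset $d$ of size $n$, let $f_d\equiv\E[\mu\mid D_n=d]$. Define
\[
K_\lambda(d\mid\mu)\propto\rho(d)e^{-\lambda\|f_d-\mu\|^2},\qquad
F(\lambda)\equiv-\E\log\sum_d\rho(d)e^{-\lambda\|f_d-\mu\|^2}.
\]
The function $F$ is smooth and concave. If the signal $S$ is drawn from $K_\lambda(\cdot\mid\mu)$, then $F'(\lambda)=\E\|f_S-\mu\|^2$.

\emph{Accuracy.} By the Gibbs variational principle, $F(\lambda)$ is the minimum of
\[
\E\,\KL\big(K(\cdot\mid\mu)\,\|\,\rho\big)+\lambda\,\E\|f_S-\mu\|^2,\qquad S\sim K(\cdot\mid\mu),
\]
over all kernels $K$, and $K_\lambda$ attains it. Taking for $K$ the sampling law of $D_n$ gives $F(\lambda)\le I(\mu;D_n)+\lambda b_n$.

Next take $\lambda=An$ and $K=K_\lambda$. The first term is at least $I(\mu;S)$. The second is at least the expected divergence between the laws of $n$ observations under the tasks $\mu$ and $f_S$, which is at least $I(\mu;D_n\mid S)$. Hence $F(An)\ge I(\mu;S,D_n)\ge I(\mu;D_n)$. By concavity,
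\begin{equation}\label{eq:Fprime}
F'(u)\le\frac{F(2An)-F(An)}{An}\le2b_n\qquad\text{for all }u\ge2An .
\end{equation}
From now on let $\lambda=4An$, $S\sim K_\lambda(\cdot\mid\mu)$ and $f=f_S$. Then $\E\|f-\mu\|^2\le2b_n$.

\emph{Redundancy.} Let $m\ge8\lambda$. Define
\[
U_i(d)\equiv(Y_i-f_d(X_i))^2-(Y_i-\mu(X_i))^2,\qquad
\zeta(d)\equiv\frac1m\sum_{i=1}^mU_i(d)-\|f_d-\mu\|^2 .
\]
Given $\mu$, the $U_i(d)$ are i.i.d.\ and bounded by one in absolute value. They have mean $\|f_d-\mu\|^2$ and second moment at most $4\|f_d-\mu\|^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E[e^{-\lambda\zeta(d)}\mid\mu]\le e^{u\|f_d-\mu\|^2},\qquad u\equiv4\lambda^2/m\le\lambda/2 .
\]
The probability distribution $\hat K(d)\propto K_\lambda(d\mid\mu)e^{-\lambda\zeta(d)}$ is proportional to
$\rho(d)\exp\{-\frac\lambda m\sum_i(Y_i-f_d(X_i))^2\}$, so it depends only on $D_m$. Therefore
\begin{align*}
I(S;\mu\mid D_m)&\le\E\,\KL\big(K_\lambda(\cdot\mid\mu)\,\|\,\hat K\big)\\
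&=\lambda\,\E\sum_dK_\lambda(d\mid\mu)\zeta(d)+\E\log\sum_dK_\lambda(d\mid\mu)e^{-\lambda\zeta(d)} .
\end{align*}
The first term is zero. By Jensen's inequality given $\mu$, the second is at most $F(\lambda)-F(\lambda-u)$, which is at most $2ub_n$ by \eqref{eq:Fprime}. Finally, \eqref{eq:gG}, the chain rule and data processing give
\[
\sum_{j\ge m}G_j(f)\le\tfrac12I(S;\mu\mid D_m)\le ub_n=\frac{64A^2n^2b_n}{m}.\qedhere
\]
\end{proof}

\section{Regularity}\label{app:reg}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
We show that, for every $m\ge0$,
\begin{equation}\label{eq:onestep}
g_m\le\Big(1+\frac C{m+1}\Big)g_{m+1}.
\end{equation}
Iterating gives $g_n\le(m/n)^Cg_m$ for $1\le n\le m$, and \eqref{eq:gG} then gives the proposition.

Let $M=m+2$ and condition on $X_1,\dots,X_M$. For $y\in\{0,1\}^M$, let $\tilde p_i(y)$ be the probability that $Y_i=y_i$ given that the other $M-1$ outcomes agree with $y$. Let $\tilde q_i(y)$ be the same probability given $S$ as well. Both lie in $[\kappa,1-\kappa]$. Put
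\[
a_i(y)\equiv\tilde p_i\,(\tilde q_i-\tilde p_i)/\tilde q_i .
\]
Evaluating at the realized outcomes and averaging over everything, we have $\E a_i^2\le\kappa^{-2}G_{m+1}\le Cg_{m+1}$.

\emph{Step 1: A covariance bound.} Let $\ell_i=\mu(X_i)$ if $y_i=1$, and $\ell_i=1-\mu(X_i)$ otherwise. Let $\Gamma(y)$ be the covariance matrix of $(1/\ell_i)_{i\le M}$ under the posterior given all $M$ observations, without $S$.

The prior law of $\ell$ is log-concave, and its posterior law is obtained by reweighting with $\prod_i\ell_i$. Since $\log u+u^2/2$ is concave on $(0,1]$, the posterior law is $1$-strongly log-concave. Applying (F1) to linear combinations of the $1/\ell_i$ gives
\begin{equation}\label{eq:Gamma}
0\preceq\Gamma(y)\preceq\kappa^{-4}\,\mathrm{Id}\qquad\text{for every }y .
\end{equation}

\emph{Step 2: Two observations.} Fix $S$ and $y_3,\dots,y_M$. Let $p$ and $q$ be the conditional laws of $(Y_1,Y_2)$ without and with $S$. Let $p_1,p_2,q_1,q_2$ be their marginals, evaluated at $(y_1,y_2)$. All these probabilities are at least $\kappa^2$. Write
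\[
p=p_1p_2+\sigma\delta,\qquad q=q_1q_2+\sigma\delta',\qquad \sigma\equiv(2y_1-1)(2y_2-1),
\]
where $\delta$ and $\delta'$ are the covariances of $Y_1$ and $Y_2$ under $p$ and $q$. Put
\[
\omega\equiv|\delta'-\delta|,\qquad\eta\equiv\max_{y_1,y_2}|q-p|,\qquad R\equiv\frac{q_1q_2\,p}{p_1p_2\,q}.
\]
Then $\E_q\log R=\KL(q_1\|p_1)+\KL(q_2\|p_2)-\KL(q\|p)$. Its overall expectation is
\[
2g_m-(g_m+g_{m+1})=g_m-g_{m+1}.
\]
We claim that
\begin{equation}\label{eq:pair}
\E_q\log R\le\E_q\big[\Gamma_{12}a_1a_2+C\,\Gamma_{12}^2(a_1^2+a_2^2)\big].
\end{equation}

Direct computation gives $q(R-1)=\sigma\big(\delta\frac{q_1q_2}{p_1p_2}-\delta'\big)$. This implies $\omega\le|R-1|+C|\delta|\eta$ at every $(y_1,y_2)$. Summing the identity, and using that $\sigma$ sums to zero over either argument, also gives
\begin{equation}\label{eq:lin1}
\E_q(R-1)=\delta\sum_{y_1,y_2}\sigma\,\frac{(q_1-p_1)(q_2-p_2)}{p_1p_2}.
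\end{equation}
As $R\le C$, we have $\log R\le R-1-c(R-1)^2$. Consequently
\begin{equation}\label{eq:logR}
\E_q\log R\le\E_q(R-1)-c\,\omega^2+C\delta^2\eta^2 .
\end{equation}

By Bayes' rule, the posterior means of $1/\ell_1$, $1/\ell_2$ and $1/(\ell_1\ell_2)$ are $p_2/p$, $p_1/p$ and $1/p$. Hence $\Gamma_{12}=\sigma\delta/p^2$. Using $\tilde p_1=p/p_2$, $\tilde p_2=p/p_1$ and the same identities for $q$, we get
\begin{equation}\label{eq:lin2}
\E_q[\Gamma_{12}a_1a_2]=\delta\sum_{y_1,y_2}\sigma\,\frac{q_1q_2}{q}\cdot\frac{(\tilde q_1-\tilde p_1)(\tilde q_2-\tilde p_2)}{p_1p_2}.
\end{equation}
We compare \eqref{eq:lin1} and \eqref{eq:lin2} term by term. Both $|q_i-p_i|$ and $|\tilde q_i-\tilde p_i|$ are at most $C\eta$. Moreover,
\[
\Big|\frac{q_1q_2}q-1\Big|\le C(|\delta|+\omega),\qquad
\big|(\tilde q_1-\tilde p_1)-(q_1-p_1)\big|=\Big|\frac{\delta'}{q_2}-\frac\delta{p_2}\Big|\le C(\omega+|\delta|\eta),
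\]
and likewise with the indices exchanged. So \eqref{eq:lin1} and \eqref{eq:lin2} differ by at most $C(|\delta|\eta\omega+\delta^2\eta^2)$. Insert this in \eqref{eq:logR} and use $C|\delta|\eta\omega\le c\,\omega^2+C'\delta^2\eta^2$ to obtain
\[
\E_q\log R\le\E_q[\Gamma_{12}a_1a_2]+C\delta^2\eta^2 .
\]

It remains to bound $\delta^2\eta^2$. Flipping $y_i$ changes $\log(q/p)$ by $|\mathrm{logit}\,\tilde q_i-\mathrm{logit}\,\tilde p_i|\le C|a_i|$ in absolute value. Also $\log(q/p)$ takes both a nonnegative and a nonpositive value on $\{0,1\}^2$. Hence
\[
\eta^2\le\max_{y_1,y_2}\log^2(q/p)\le C\,\E_q(a_1^2+a_2^2).
\]
Since $\delta^2\le\Gamma_{12}^2$ at every $(y_1,y_2)$, this proves \eqref{eq:pair}.

\emph{Step 3: Summing over pairs.} Inequality \eqref{eq:pair} holds for every ordered pair $i\ne j$, with the same functions $\Gamma(y)$ and $a(y)$. By \eqref{eq:Gamma}, $\sum_{i\ne j}\Gamma_{ij}a_ia_j\le\kappa^{-4}|a|^2$ and $\sum_j\Gamma_{ij}^2\le\kappa^{-8}$. Taking expectations and summing,
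\[
M(M-1)(g_m-g_{m+1})\le C\,\E|a|^2\le C'Mg_{m+1},
\]
which is \eqref{eq:onestep}.
\end{proof}

\section{The Inverse-Square Floor}

The exponent in Proposition \ref{prop:reg} is not sharp. We obtain the exponent two by comparison with Gaussian noise. In the next two lemmas $\X$ is finite, so $L^2(\nu)$ is a Euclidean space. Let $W_t\equiv t\mu+B_t$, where $B$ is an independent standard Brownian motion in that space, and let $J(t)\equiv I(S;W_t)$. Define
\[
G_{j,t}\equiv\E\big\|\E[\mu\mid S,D_j,W_t]-\E[\mu\mid D_j,W_t]\big\|^2 .
\]
Because $I(S;W_t\mid D_j)=I(\mu;W_t\mid D_j)-I(\mu;W_t\mid S,D_j)$, fact (F2) gives
\begin{equation}\label{eq:immse}
\partial_tI(S;D_j,W_t)=\tfrac12G_{j,t}.
\end{equation}

\begin{lemma}\label{lem:wn}
Under Assumption \ref{as:lc}, $J(2r)-J(r)\ge\frac t{2r}\big(J(r)-J(t)\big)$ for $0<t<r$.
\end{lemma}

\begin{proof}
Let $u>t$ and $V=(W_u-W_t)/(u-t)$. Given $W_t$, the law of $\mu$ is $t$-strongly log-concave. By (F1), the law of $V$ given $W_t$ is $t(u-t)/u$-strongly log-concave. Differentiating the Gaussian kernel, and using that $W_u$ is sufficient for $\mu$ given $(W_t,V)$, we have
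\[
\nabla_v\log\frac{p(v\mid S,W_t)}{p(v\mid W_t)}=(u-t)\big(\E[\mu\mid S,W_u]-\E[\mu\mid W_u]\big)\quad\text{at }v=V .
\]
The second inequality in (F1) and \eqref{eq:immse} now give
\[
J(u)-J(t)=I(S;V\mid W_t)\le\frac{u(u-t)}{2t}\,G_{0,u}\le\frac{u^2}tJ'(u).
\]
As $J$ is nondecreasing, $J'(u)\ge tu^{-2}(J(r)-J(t))$ for $u\ge r$. Integrate over $[r,2r]$.
\end{proof}

\begin{lemma}\label{lem:comp}
For every $\pi$ and every signal $S$:
\begin{enumerate}
\item[(a)] $I_j\le J(2Aj)$ for all $j$.
\item[(b)] $J(\theta j)\le I_j+A\theta^jb_j$ for all $j\ge1$ and $\theta\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take two laws of $\mu$, with means $u$ and $u'$. Let $P,P'$ be the induced laws of one observation, and $Q,Q'$ those of $V=W_{2A}/(2A)$. With $v=(u'-u)/(u(1-u))$,
\[
\chi^2(P'\|P)=\langle v,u'-u\rangle=\int v^2u(1-u)\,d\nu .
\]
The means of $\langle v,V\rangle$ under $Q'$ and $Q$ differ by $\chi^2(P'\|P)$. Its variance under $Q$ is at most
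\[
\int v(x)^2\Big(\Var\,\mu(x)+\frac1{2A}\Big)d\nu(x)\le\chi^2(P'\|P),
\]
because $u(1-u)-\Var\,\mu=\E[\mu(1-\mu)]\ge1/(2A)$ at each $x$. By Cauchy--Schwarz, $\chi^2(Q'\|Q)\ge\chi^2(P'\|P)$. Applying this to mixtures of the two laws, and using
\[
\KL(P'\|P)=\int_0^1\chi^2\big(P'\,\|\,(1-s)P'+sP\big)\frac{ds}s,
\]
gives $\KL(Q'\|Q)\ge\KL(P'\|P)$. Thus, conditionally on any other data, a fresh copy of $W_{2A}$ carries at least as much information about $S$ as a fresh observation does. Replace the $j$ observations one at a time. The sum of the $j$ copies is sufficient and is distributed as $W_{2Aj}$.

(b) Let $\Pi_s$ be Poisson with mean $s$, and define $\Phi(s,t)\equiv\sum_i\Pr(\Pi_s=i)\,I(S;D_i,W_t)$. This function is continuously differentiable. The argument for \eqref{eq:gG}, together with \eqref{eq:immse}, gives
\[
\partial_s\Phi=\sum_i\Pr(\Pi_s=i)\,I(S;Z_{i+1}\mid D_i,W_t)\ge2\sum_i\Pr(\Pi_s=i)\,G_{i,t}=4\,\partial_t\Phi .
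\]
So $\Phi$ is nondecreasing along the segment from $(0,4s)$ to $(s,0)$, that is, $J(4s)\le\E I_{\Pi_s}$. By \eqref{eq:gG}, $I_i\le I_j+Ab_j(i-j)_+$. For $s=\theta j/4$,
\[
\E(\Pi_s-j)_+\le\E\binom{\Pi_s}{j+1}=\frac{s^{j+1}}{(j+1)!}\le\Big(\frac{es}{j+1}\Big)^{j+1}\le\theta^j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
By Proposition \ref{prop:reg} and \eqref{eq:gG}, $I_{2n}-I_n\ge c_1nG_n$ for some $c_1=c_1(\kappa)>0$. Put $\theta\equiv\varepsilon\min\{1/2,\,c_1/(2A)\}$, so that $2A\theta^n\le c_1\varepsilon^n$. If $m<8An/\theta$, the theorem follows directly from Proposition \ref{prop:reg}. Otherwise let
\[
j\equiv\lfloor\theta m/(4A)\rfloor\ge2n,\qquad r\equiv2Aj,\qquad t\equiv\theta n .
\]
Then $2r\le\theta m$, and so $t/(2r)\ge n/m$.

Suppose first that $\X$ is finite. Lemmas \ref{lem:comp} and \ref{lem:wn} give
\begin{align*}
I_m-I_j&\ge J(2r)-J(r)-A\theta^mb_n\\
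&\ge\frac nm\big(J(r)-J(t)\big)-A\theta^mb_n\\
&\ge\frac nm\big(I_{2n}-I_n-2A\theta^nb_n\big).
\end{align*}
The last line uses $J(r)\ge I_j\ge I_{2n}$, $J(t)\le I_n+A\theta^nb_n$, and $m\theta^m\le n\theta^n$. By truncation, the inequality between the first and last expressions holds for countable $\X$ as well.

The last expression is at least $c_1(n^2/m)(G_n-\varepsilon^nb_n)$. Since $m/j\le8A/\theta$, Proposition \ref{prop:reg} and \eqref{eq:gG} give $I_m-I_j\le C(\kappa,\varepsilon)\,mG_m$. The theorem follows.
\end{proof}

\section{Linear Rules}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $\xi_j\equiv\langle\mu,\phi_j\rangle$, $l_j\equiv\min(\tau_j,1/n)$ and $H\equiv\{j:\tau_j>1/n\}$, so that $|H|\le nT_n$. Almost surely, $\mu-\E\mu$ lies in the closed span of the $\phi_j$.

(a) Let $u_j\equiv\E\,\Var(\xi_j\mid D_n)$, so that $b_n=\sum_ju_j$. Given $\mu$, the estimator $n^{-1}\sum_iY_i\phi_j(X_i)$ is unbiased for $\xi_j$ and has variance at most $1/n$. Hence $u_j\le l_j$ and $b_n\le T_n$.

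For the lower bound, we first bound the information in the sample:
\begin{equation}\label{eq:upper}
2I(\mu;D_n)\le\sum_j\log(1+2An\tau_j)\le\sum_{j\in H}\log\frac{\tau_j}{l_j}+2AnT_n .
\end{equation}
For finite $\X$, the first inequality follows from Lemma \ref{lem:comp}(a) with $S=\mu$, since Gaussian laws maximize entropy for a given covariance. It extends to countable $\X$ by truncation. Indeed, conditioning $\nu$ on $\X'$ replaces the covariance operator by a compression of it divided by $\nu(\X')$, whose eigenvalues are at most $\tau_j/\nu(\X')$. The second inequality holds term by term.

Let $\mathcal J$ be a finite set of indices. By (F1), $(\xi_j)_{j\in\mathcal J}$ is log-concave, and its covariance is $\mathrm{diag}(\tau_j)$. By (F3), its differential entropy is at least $\frac12\sum_{j\in\mathcal J}\log(\tau_j/C_0^2)$. Its conditional entropy given $D_n$ is at most $\frac12\sum_{j\in\mathcal J}\log(2\pi e\,u_j)$. So, for a universal $C_1>0$,
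\begin{equation}\label{eq:lower}
2I(\mu;D_n)\ge\sum_{j\in\mathcal J}\log\frac{\tau_j}{u_j}-C_1|\mathcal J| .
\end{equation}

Put $c_2\equiv e^{-3C_1-4A}$, and let $\mathcal E$ be any finite set of indices with $u_j\le c_2l_j$. Taking $\mathcal J=H\cup\mathcal E$ in \eqref{eq:lower} and comparing with \eqref{eq:upper} gives
\[
(2C_1+4A)\,|\mathcal E|\le C_1|H|+2AnT_n\le(C_1+2A)\,nT_n .
\]
Thus at most $nT_n/2$ indices have $u_j\le c_2l_j$. Together they contribute at most $T_n/2$ to $\sum_jl_j$. The remaining indices give $b_n\ge c_2T_n/2$.

(b) Let $f\equiv\E[\mu\mid S]$, $v\equiv b_0(S)$ and $v_j\equiv\E\langle\mu-f,\phi_j\rangle^2\le\tau_j$. Then $\sum_jv_j=v$. The hypothesis gives $\sum_{j\in H}v_j\ge v-T_n\ge v/2$ and $|H|\le nv/2$.

Given $(\mu,S)$, the statistic $R_j\equiv m^{-1}\sum_{i\le m}(Y_i-f(X_i))\phi_j(X_i)$ has mean $\langle\mu-f,\phi_j\rangle$ and variance at most $1/m$. With $w\equiv m/(m+n)$, the rule $f+w\sum_{j\in H}R_j\phi_j$ therefore has excess error at most
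\[
v-(2w-w^2)\sum_{j\in H}v_j+\frac{w^2|H|}m\ \le\ v-\frac v2\Big(2w-w^2\,\frac{m+n}m\Big)=v\Big(1-\frac w2\Big).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angelopoulos, A., S. Bates, C. Fannjiang, M. Jordan and T. Zrnic (2023). Prediction-powered inference. \emph{Science}.

Bakry, D. and M. \'Emery (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}.

Bobkov, S. and M. Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Transactions on Information Theory}.

Boudou, A.-S., P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{Journal of Functional Analysis}.

Brascamp, H. and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis}.

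Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes.

Chen, Y., S. Chewi, A. Salim and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. \emph{COLT}.

Erev, I., A. Roth, R. Slonim and G. Barron (2007). Learning and equilibrium as useful approximations. \emph{Economic Theory}.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}.

Gao, W., S. Han and A. Liang (2026). How well do LLMs predict human behavior? A measure of their pretrained knowledge. arXiv:2601.12343.

Guan, Q. (2024). A note on Bourgain's slicing problem. Preprint.

Guo, D., S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}.

Hernandez, D., J. Kaplan, T. Henighan and S. McCandlish (2021). Scaling laws for transfer. Preprint.

Hodges, J. and E. Lehmann (1970). Deficiency. \emph{Annals of Mathematical Statistics}.

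Huang, C., Y. Wu and K. Wang (2025). How many human survey respondents is a large language model worth? Preprint.

Hutter, M. (2021). Learning curve theory. Preprint.

Jain, A., A. Montanari and E. Sasoglu (2024). Scaling laws for learning with real and surrogate data. \emph{NeurIPS}.

Klartag, B. and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}.

Klartag, B. and O. Ordentlich (2025). The strong data processing inequality under the heat flow. \emph{IEEE Transactions on Information Theory}.

Makur, A. and Y. Polyanskiy (2018). Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}.

Mat\v{e}jka, F. and A. McKay (2015). Rational inattention to discrete choices. \emph{American Economic Review}.

Morita, S., P. Thall and P. M\"uller (2008). Determining the effective sample size of a parametric prior. \emph{Biometrics}.

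Neuenschwander, B., S. Weber, H. Schmidli and A. O'Hagan (2020). Predictively consistent prior effective sample sizes. \emph{Biometrics}.

Saumard, A. and J. Wellner (2014). Log-concavity and strong log-concavity: A review. \emph{Statistics Surveys}.

Steinberg, Y. (2009). Coding and common reconstruction. \emph{IEEE Transactions on Information Theory}.

\endgroup
\end{document}
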